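# Minimizing the relative regret on a uniform matroid by sorting and binary search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of selecting $p$ out of $n$ elements, whose weights lie in given positive intervals, so as to minimize the worst-case relative regret. Averbakh proved that it can be solved in $O(np\log n)$ time, using parallel selection, Megiddo's parametric search and Cole's acceleration of that search. We give a short self-contained proof in which the algorithm only sorts, scans lists and performs one binary search. The key observation is that two sorted lists determine $2n+1$ candidate solutions, one of which is optimal. The algorithm is deterministic and strongly polynomial, and has the sharper bound $O(n\log n+p^2\log p)$.

*Keywords:* Minmax regret optimization; Relative regret; Interval data; Uniform matroid; Polynomial algorithm

## 1. Introduction

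In *minmax regret* optimization, a solution has to be chosen before the weights are known, and it is then compared with the best solution in hindsight [8]. Comparing by difference leads to the *absolute regret*, and comparing by ratio leads to the *relative regret*. With interval data, many classical problems become NP-hard under both criteria. A basic exception is the selection of $p$ out of $n$ elements, that is, optimization over the bases of a uniform matroid. Its absolute regret version was solved in polynomial time by Averbakh [1], and in $O(n\min\{p,n-p\})$ time by Conde [6]. Other robust versions are discussed in [7].

The relative regret criterion was studied systematically in [2]. That paper contains several results, and our subject is its principal algorithmic theorem [2, Theorem 6]: the relative regret version of the selection problem, with positive interval weights, can be solved in $O(np\log n)$ time.

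The proof in [2] replaces the ratio by a difference with a parameter $\mu$. Following [6], it passes by duality to a mixed-integer program, eliminates all dual variables but one, and restricts that variable to $O(p)$ values depending on $\mu$. The resulting algorithm is parallelized by means of a parallel selection algorithm. The parallel algorithm is then simulated at the unknown optimal $\mu$ by Megiddo's technique [11], and Cole's technique [5] removes a logarithmic factor. We know of no later simplification of this proof.

We use none of these three algorithmic tools. Our starting point, Lemma 1, is the linearization of [2,6], proved directly. The new step is to notice that each coefficient in it is the *median of three numbers*, and to use this to remove the dual variable altogether (Lemma 2). After that, the computation depends on $\mu$ only through the order of $3n$ explicit linear functions. It then suffices to search among their crossing points, an old device in ratio optimization [4,10].

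In Section 2, we fix the notation. In Section 3, we prove the theorem: Section 3.1 describes the candidate solutions, Section 3.2 gives an $O(n^2\log n)$ algorithm, and Section 3.3 reduces the ground set to at most $3p$ elements.

The remaining sections are not needed for the theorem. In Section 4, we shorten the estimate behind the hardness results of [2]. Section 5 contains a remark on the absolute regret.

## 2. Preliminaries

Let $E$ be a set of $n$ elements, let $1\le p<n$, and let $A$ be the family of all $p$-element subsets of $E$. Each $e\in E$ has an uncertainty interval $[l_e,u_e]$ with $0<l_e\le u_e$. A *scenario* is a vector $w$ with $w_e\in[l_e,u_e]$ for all $e$. For any vector $v$, we write $v(X)=\sum_{e\in X}v_e$. The worst-case relative regret of $X\in A$ is $Z(X)-1$, where

$$Z(X)=\max_{w}\max_{Y\in A}\frac{w(X)}{w(Y)} .$$

**Problem RELROB.** Find $z^*=\min_{X\in A}Z(X)$ and a set $X$ that attains it.

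As in [2], time is measured in arithmetic operations and comparisons.

We first recall the standard passage from ratios to differences (cf. [2,10]). We have

$$\frac{w(X)}{w(Y)}=1+\frac{w(X\setminus Y)-w(Y\setminus X)}{w(Y)},$$

and at a maximizing pair $(w,Y)$ the last numerator is nonnegative, since $Y=X$ is allowed. Nothing is then lost by lowering the weights in $Y$ and raising the others. Hence

$$Z(X)=\max_{Y\in A}\rho(X,Y),\qquad\text{where}\quad \rho(X,Y)=\frac{u(X\setminus Y)+l(X\cap Y)}{l(Y)}. \tag{1}$$

For a real number $\mu$, put

$$c^X_e=\begin{cases}\mu l_e+u_e-l_e&\text{if } e\in X,\\ \mu l_e&\text{if } e\notin X,\end{cases}$$

and

$$R_\mu(X)=\max_{Y\in A}\;l(Y)\,\bigl(\rho(X,Y)-\mu\bigr)=u(X)-\min_{Y\in A}c^X(Y). \tag{2}$$

A *best reply* to $X$ is a set $Y$ of $p$ elements with the smallest values $c^X_e$. Such a set attains the maximum in (2). Since all values $l(Y)$ are positive, every best reply $Y$ satisfies

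$$\operatorname{sgn}\bigl(\rho(X,Y)-\mu\bigr)=\operatorname{sgn}R_\mu(X)=\operatorname{sgn}\bigl(Z(X)-\mu\bigr). \tag{3}$$

## 3. Solving Problem RELROB

Throughout this section, ties in sorted lists may be broken arbitrarily.

### 3.1. Structure of optimal solutions

Let $\mu$ be fixed.

**Lemma 1.** *There is a number $t$ such that $R_\mu$ is minimized by any set of $p$ elements with the smallest values*

$$h_e=\operatorname{median}\,(l_e,\;u_e,\;u_e+\mu l_e-t).$$

**Proof.** Let $X^*$ minimize $R_\mu$, and let $t$ be the $p$th smallest of the numbers $c_e^{X^*}$. For any $X,Y\in A$,

$$c^X(Y)=pt+\sum_{e\in Y}(c^X_e-t)\;\ge\; pt+\sum_{e\in E}\min\{c^X_e-t,\,0\},$$

with equality if $X=X^*$ and $Y$ is a best reply to $X^*$. By (2),

$$R_\mu(X)\le u(X)-pt-\sum_{e\in E}\min\{c^X_e-t,\,0\}, \tag{4}$$

with equality for $X=X^*$.

Write $g_e=\mu l_e-t$. Including $e$ in $X$ adds

$$u_e+\min\{g_e,0\}-\min\{g_e+u_e-l_e,\,0\}$$

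to the right side of (4). This amount is $u_e$ if $g_e\ge0$, is $l_e$ if $g_e\le l_e-u_e$, and is $u_e+g_e$ in between. In each case it equals $h_e$. Thus the right side of (4) is $C+h(X)$ for a constant $C$. If $X$ minimizes $h$ over $A$, then

$$R_\mu(X)\le C+h(X)\le C+h(X^*)=R_\mu(X^*).\qquad\square$$

We will never need to find $t$. Let $P$ be a list of the $2n$ endpoints $l_e,u_e$, and let $Q$ be a list of the $n$ numbers $u_e+\mu l_e$, both in nondecreasing order. Each element of $E$ owns two entries of $P$ and one entry of $Q$. From any list of these $3n$ entries, we obtain a member of $A$ by the following rule.

*Scanning rule.* Read the list from the left, take an element when the second of its entries is read, and stop as soon as $p$ elements have been taken.

For $k=0,\dots,2n$, let $L_k$ be the list obtained by inserting the whole of $Q$ into $P$ after the first $k$ entries. Let $X_k$ be the set that the rule produces from $L_k$.

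**Lemma 2.** *One of the sets $X_0,\dots,X_{2n}$ minimizes $R_\mu$ over $A$.*

**Proof.** Subtract the number $t$ of Lemma 1 from every entry of $Q$. Merge the result with $P$ into one nondecreasing list, preserving the order within each of the two lists. The second entry of $e$ in the merged list has value $h_e$. By Lemma 1, the scanning rule applied to this list produces a minimizer $X$ of $R_\mu$.

When this scan stops, it has read the first $k$ entries of $P$ and the first $j$ entries of $Q$, for some $k$ and $j$. The elements that own at least two of these entries are exactly the $p$ elements of $X$. The same entries form an initial segment of $L_k$. Therefore $X_k=X$. $\square$

### 3.2. The algorithm

Sort $P$ once, and consider the $3n$ linear functions of $\mu$

$$\mu l_e,\qquad \mu l_e+u_e-l_e,\qquad \mu l_e+u_e\qquad(e\in E). \tag{5}$$

**Procedure TEST($\mu$).**

1. Sort the functions (5) by their values at $\mu$.
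2. For $k=0,\dots,2n$, find $X_k$ and a best reply $Y_k$ to $X_k$.
3. Return $r=\min_k\rho(X_k,Y_k)$ and a set $X_k$ for which this minimum is attained.

The order found in Step 1 contains the order of $Q$ and, for every $X$, the order of the numbers $c_e^X$. So each $X_k$ and each $Y_k$ is found by one scan, and the procedure takes $O(n^2)$ time. Observe that *Steps 2 and 3 use this order but not the value of $\mu$.*

**Lemma 3.** *The output of* TEST($\mu$) *satisfies $\operatorname{sgn}(r-\mu)=\operatorname{sgn}(z^*-\mu)$. If $\mu=z^*$, the returned set is optimal for Problem* RELROB.

**Proof.** By (3), Lemma 2, and (3) again,

$$\operatorname{sgn}(r-\mu)=\min_k\operatorname{sgn}R_\mu(X_k)=\min_{X\in A}\operatorname{sgn}R_\mu(X)=\operatorname{sgn}(z^*-\mu).$$

If $\mu=z^*$, the returned set therefore has $\rho(X_k,Y_k)=\mu$, and (3) gives $Z(X_k)=z^*$. $\square$

**Lemma 4.** *Problem* RELROB *can be solved in $O(n^2\log n)$ time.*

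**Proof.** Let $U=\max_e u_e/\min_e l_e$, so that $0<z^*\le U$. Sort the set consisting of $0$, $U$, and the $O(n^2)$ values of $\mu$ between them at which two nonparallel functions (5) meet. By Lemma 3, binary search with $O(\log n)$ calls of TEST finds consecutive members $a,b$ of this set with $a<z^*\le b$.

Now run TEST($(a+b)/2$). No two functions (5) cross strictly between $a$ and $b$, so the order found in Step 1 is nondecreasing at every point of $[a,b]$, including $z^*$. This run is thus also a valid run of TEST($z^*$). By Lemma 3, it returns $z^*$ and an optimal solution. $\square$

### 3.3. Reducing the ground set

Suppose that $n>3p$. Let $D$ consist of $2p$ elements with the smallest values $l_e$ (these also play a role in [2, Lemma 8]). Let $H$ consist of $p$ elements of $E\setminus D$ with the smallest values $u_e$.

**Lemma 5.** *Any optimal solution of the instance with ground set $D\cup H$ is optimal for the original instance, with the same value.*

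**Proof.** Let $X,Y\in A$, and suppose that $Y$ contains some $e\notin D$. Then $X\cup Y$ has at most $2p-1$ elements in $D$, so there is $f\in D\setminus(X\cup Y)$. Replacing $e$ by $f$ in $Y$ neither decreases the numerator in (1) nor increases the denominator. Hence the maximum in (1) can be restricted to sets $Y\subseteq D$. In particular, a set $X\subseteq D\cup H$ has the same value $Z(X)$ in both instances.

For $Y\subseteq D$, the elements of $X\setminus D$ affect $\rho(X,Y)$ only by contributing $u(X\setminus D)$ to the numerator. Replacing them by the $|X\setminus D|$ elements of $H$ with the smallest values $u_e$ therefore does not increase $Z(X)$. So some optimal solution lies in $D\cup H$. $\square$

The sets $D$ and $H$ are found by sorting, and Lemma 4 is then applied to $\min\{n,3p\}$ elements. Every number computed arises from sums of $O(n)$ endpoints by a bounded number of arithmetic operations, so for integer data it has polynomial length. We have proved the following.

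**Theorem 1.** *For positive interval weights and all $1\le p<n$, Problem* RELROB *on a uniform matroid is solved by a deterministic strongly polynomial algorithm in $O(n\log n+p^2\log p)$ time, and hence in $O(np\log n)$ time.*

## 4. The reduction from absolute to relative regret

The hardness results of [2] are obtained by adding a large term to the objective function. The constructions below are those of [2]. We only replace the two computations that justify them [2, Theorems 2 and 9] by one rounding formula.

Let $F(s,X)$ be any objective function, where $s$ is a scenario, and let $Z'(X)$ be the corresponding worst-case absolute regret. Let $\tilde Z(X)-1$ be the worst-case relative regret for a shifted function $\tilde F(s,X)=F(s,X)+M(s)$.

**Lemma 6.** *Let $K\ge1$ and $M\ge K^2$. Suppose that every $Z'(X)$ is an integer not exceeding $K$, and that $M\le\min_Y\tilde F(s,Y)\le M+K$ for all $s$. Then $Z'(X)=\lceil M(\tilde Z(X)-1)\rceil$. In particular, every minimizer of $\tilde Z$ minimizes $Z'$.*

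**Proof.** The shift does not change absolute regrets, so

$$Z'(X)\ge M(\tilde Z(X)-1)\ge\frac{M\,Z'(X)}{M+K}\ge Z'(X)-\frac{K^2}{M+K}>Z'(X)-1.\qquad\square$$

In both applications, the endpoints are positive integers bounded by $W$. Only scenarios with all weights at endpoints matter, because the difference and the ratio of the values of two fixed solutions are monotone in each single weight. In particular, $Z'(X)$ is an integer.

For problems that minimize the total weight of a feasible subset of an $n$-element set, take $K=nW$ and a constant shift $M>K^2$. This gives [2, Theorem 2].

For minimizing the total flow time of $n$ jobs on one machine, take $K=2Wn^2$ and add a job of known length $M=K^2$. Moving this job later strictly decreases the flow time in every scenario, so we need only consider sequences in which it is last. For these, the shift $M(s)$ is $M$ plus the total length of the original jobs, and Lemma 6 applies. As the absolute regret version is NP-hard [9], this gives [2, Theorem 9].

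## 5. A concluding remark

For the selection problem, the worst-case absolute regret of $X$ is $R_1(X)$. By Lemma 2 with $\mu=1$, one of the sets $X_k$ minimizes it. Passing from $L_k$ to $L_{k+1}$ moves one entry, so $X_k$ changes by at most one exchange, and at most two of the numbers $c^{X_k}_e$ change. Balanced search trees with subtree sizes and sums therefore maintain $X_k$ and $R_1(X_k)$ in $O(\log n)$ time per step.

The proof of Lemma 5 applies equally to the difference of the numerator and the denominator in (1), and linear-time selection [3] finds $D$ and $H$ in $O(n)$ time. The absolute regret version can thus be solved in $O(n+p\log p)$ time. The same use of [3] turns the bound of Theorem 1 into $O(n+p^2\log p)$.

## References

[1] I. Averbakh, On the complexity of a class of combinatorial optimization problems with uncertainty, Math. Programming 90 (2001) 263–272.

[2] I. Averbakh, Computing and minimizing the relative regret in combinatorial optimization with interval data, Discrete Optim. 2 (2005) 273–287.

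[3] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, R.E. Tarjan, Time bounds for selection, J. Comput. System Sci. 7 (1973) 448–461.

[4] R. Chandrasekaran, Minimal ratio spanning trees, Networks 7 (1977) 335–342.

[5] R. Cole, Slowing down sorting networks to obtain faster sorting algorithms, J. ACM 34 (1987) 200–208.

[6] E. Conde, An improved algorithm for selecting $p$ items with uncertain returns according to the minmax-regret criterion, Math. Programming 100 (2004) 345–353.

[7] A. Kasperski, P. Zieliński, Robust recoverable and two-stage selection problems, Discrete Appl. Math. 233 (2017) 52–64.

[8] P. Kouvelis, G. Yu, Robust Discrete Optimization and its Applications, Kluwer Academic Publishers, Boston, 1997.

[9] V. Lebedev, I. Averbakh, Complexity of minimizing the total flow time with interval data and minmax regret criterion, Discrete Appl. Math. 154 (2006) 2167–2177.

[10] N. Megiddo, Combinatorial optimization with rational objective functions, Math. Oper. Res. 4 (1979) 414–424.

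[11] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, J. ACM 30 (1983) 852–865.
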